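# Why Algorithmic Stability Fails for ReLU Learning, and at What Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Smoothness-based proofs of stability do not apply to ReLU networks. We show that their conclusions fail as well, on Gaussian inputs and from random initialization, and we determine the rates that replace them. With $n$ examples in dimension $d$, replacing one example moves the trained weights of a smooth two-layer network by $O(\sqrt d/n)$. For ReLU, the rate after one pass of stochastic gradient descent (SGD) is $\Theta(d/n)$, with constants independent of the width and the labels. When $n$ is proportional to $d$, one example changes the outcome of multi-epoch SGD by order one with probability bounded below. This holds for the weights at every depth, and for the predictions of two-layer networks. For full-batch gradient descent in the same regime, the change after $t$ steps has exact order $n^{-2^{-t}}$. We also prove a stability bound that holds through arbitrarily many activation boundary crossings.

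## 1. Introduction

A learning algorithm is stable if changing one training example changes its output only slightly [1]. For gradient methods, this is usually proved by coupling two runs and bounding their distance with a Lipschitz constant of the gradient [2,3]. The standard applications to neural networks therefore assume smooth activations [4,5].

Katende [6] shows that this Lipschitz constant does not exist for ReLU, and gives a substitute that applies away from activation boundaries. That note leaves open whether ReLU training is actually less stable, or only harder to analyze. Later work assumes that each per-example gradient is uniformly close to a smooth one [7], or treats a fixed finite sequence of separated crossings [8]. Experiments find strong sensitivity to tiny perturbations [9,10], and better reproducibility with smooth activations [11].

We show that ReLU training is less stable. Call an example a *flip* if a unit is active on it in exactly one of two runs. At distance $D$, a fraction of order $D$ of the examples are flips. With step size $\eta$, each flip adds a nearly orthogonal vector of length about $\eta\sqrt d$ to the difference of the runs. Thus $D^2$ gains about $\eta^2dD$ per step, compared with at most $\eta^2dD^2$ for a smooth activation. This growth law is not Lipschitz in $D^2$, so it forgets how small the first perturbation was.

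We turn this mechanism into the following results, for any fixed training time.

1. One-pass SGD on two-layer ReLU networks has stability $\Theta(d/n)$ (Theorem 1). Smooth activations give $O(\sqrt d/n)$ (Proposition 1).
2. For $n\asymp d$, multi-epoch SGD is unstable at every depth: the effect of one example does not vanish as $n\to\infty$ (Theorem 2).
3. For $n\asymp d$, each full-batch step takes a square root of the perturbation, giving $n^{-1/2},n^{-1/4},n^{-1/8},\dots$ (Theorem 3).
4. For $n\gg d$ and small steps, two-layer ReLU training is stable at rate $\tilde O(d/n)$, however often the data are reused (Theorem 4).

The closest earlier result is the lower bound of Bassily, Feldman, Guzmán and Talwar [12] for nonsmooth convex losses. The idea that one example can start a chain of orthogonal jumps appears there, for a loss designed to produce it. Square-root growth of perturbations is also known in the activity of recurrent binary networks [13]. Here the chain arises in ordinary training, and the work is to prove that it sustains itself and to find its size.

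## 2. Setup and Notation

An example is $z=(x,y)$, where $x\sim N(0,I_d)$ and $y\in\{\pm1\}$ has an arbitrary conditional law. The loss is $\ell(u,y)=\log(1+e^{-yu})$. Its derivative $\ell'$ in $u$ is $1$-Lipschitz and satisfies $\frac12e^{-|u|}\le|\ell'|\le1$. Except in Section 3.3, the model is
$$
f(x;\theta)=\frac1m\sum_{j=1}^m a_j\sigma(w_j\cdot x),\qquad \theta_j=(w_j,a_j), \tag{2.1}
$$
with $\sigma(u)=\max\{0,u\}$ and $\sigma'(u)=\mathbf 1_{u>0}$. Initially $a_j=\pm1$, and the $w_j$ are independent uniform unit vectors, independent of the data. Both layers are trained using
$$
g_j(\theta;z)=m\nabla_{\theta_j}\ell=\big(s_jx,\ \ell'(f,y)\sigma(w_j\cdot x)\big),\qquad s_j=\ell'(f,y)\,a_j\,\sigma'(w_j\cdot x).
$$

Given independent examples $z_1,\dots,z_n$, SGD sets $\theta_{j,t}=\theta_{j,t-1}-\eta g_j(\theta_{t-1};z_{k_t})$. *One-pass SGD* takes $k_t=t$. *SGD with replacement* takes independent uniform indices $k_t$. *Full-batch descent* averages $g_j$ over the sample.

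A tilde denotes a second run with the same initialization and indices, in which $z_i$ is replaced by an independent copy $\tilde z_i$. We write
$$
\delta_j=|\theta_j-\tilde\theta_j|,\qquad D^2=\frac1m\sum_j\delta_j^2,\qquad e_j=\delta_j+D,\qquad R_j=|w_j\wedge\tilde w_j|,\qquad \rho=\eta\sqrt d .
$$
Thus $R_j$ is the area spanned by $w_j$ and $\tilde w_j$, and $R_j\le|w_j|\,|w_j-\tilde w_j|$.

Throughout, $d\to\infty$, $d=O(n)$, and $m,n\le\exp(d^{1/3})$. Positive constants $c,C$ may depend on the quantities fixed in a statement. We write $Y=O_P(b)$ if $Y/b$ is tight, and $Y\gtrsim b$ on an event $\mathcal A$ if $b\mathbf 1_{\mathcal A}/Y$ is tight.

Let $\mathcal G$ be the event that all $n+1$ inputs satisfy $d/2\le|x|^2\le2d$ and that $\frac1n\sum xx^\top\preceq KI$. A standard Gaussian $k\times d$ matrix $G$ satisfies [14]
$$
\mathbb P(\|G\|>\sqrt k+\sqrt d+u)\le e^{-u^2/2}. \tag{2.2}
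$$
With chi-square tails, this gives $\mathbb P(\mathcal G^c)\le Cne^{-cd}$ for a suitable constant $K$.

## 3. Flip cascades and nonsmooth stability rates

### 3.1 Confinement, flips and area growth

Let $\mathcal K=\{\theta:\ L^{-1}\le|a_j|,|w_j|\le L\text{ for all }j\}$. The first lemma uses the familiar approximate conservation of $|w_j|^2-a_j^2$ [15].

**Lemma 1 (Confinement).** Fix $T,K,A$. There are $L(T,K)$, $\gamma_0(T,K,A)>0$ and $\eta_0(T,K)>0$ such that the following hold for $N\le T/\eta$ steps.

(a) Suppose that $\eta d\le\gamma_0$ and that the inputs of an SGD run satisfy $\mathbb E[xx^\top\mid\text{past}]\preceq KI$. The probability that the run leaves $\mathcal K$ while all its inputs have $|x|^2\le2d$ is at most $me^{-A\sqrt d}$.

(b) On $\mathcal G$, full-batch descent with $\eta\le\eta_0$ stays in $\mathcal K$.

*Proof.* Fix a unit, and put $P=|\theta_j|^2$ and $u=w_j/|w_j|$. Since $|\theta_j\cdot g_j|\le P|u\cdot x|$ and $|g_j|^2\le P|x|^2$, one step gives
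$$
|P_+/P-1|\le2\eta|u\cdot x|+\eta^2|x|^2 .
$$
For $|x|^2\le2d$ and small $\gamma_0$, it follows that $|\log(P_+/P)|\le4\eta|u\cdot x|+4\eta^2d$.

The variables $\xi=\eta|u\cdot x|\mathbf 1_{|x|^2\le2d}$ lie in $[0,B]$ with $B=\eta\sqrt{2d}$, and their conditional means are at most $\eta\sqrt K$. Hence $\mathbb E\exp(\sum\xi/B)\le\exp(2T\sqrt K/B)$. So $\sum\xi\le2T\sqrt K+1$, except with probability $e^{-1/B}\le e^{-A\sqrt d}$. In that case $|\log(P/2)|\le\Lambda:=8T\sqrt K+4+4T$ throughout.

The first-order terms cancel in the update of $|w_j|^2-a_j^2$. This quantity starts at zero and changes in total by at most $\sum\eta^2|g_j|^2\le4\gamma_0Te^\Lambda\le e^{-\Lambda}$. A union bound proves (a), with $L^2=2e^\Lambda$.

For (b), the averaged gradient has squared norm at most $KP$ on $\mathcal G$. The same two estimates then hold deterministically for small $\eta_0$. ∎

Given two weight vectors, fix a plane containing them and split $x=x_\parallel+x_\perp$ along it. Let $E_j=\{\sigma'(w_j\cdot x)\ne\sigma'(\tilde w_j\cdot x)\}$ be the flip event.

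**Lemma 2 (One fresh example).** Let $\theta,\tilde\theta\in\mathcal K$ be fixed, and evaluate both gradients at the same random example. For every unit vector $u$,
$$
\mathbb E\,|s_j-\tilde s_j||u\cdot x|\le Ce_j,\qquad |\mathbb E(g_j-\tilde g_j)|\le Ce_j,\qquad \mathbb E|g_j-\tilde g_j|^2\le Cd\,e_j. \tag{3.1}
$$
Moreover, the following event has probability at least $cR_j$: one of $s_j,\tilde s_j$ vanishes, the other has modulus at least $c$, and $|x_\perp|^2\ge d/2$. The constants depend only on $L$.

*Proof.* The angle $\varphi$ between $w_j$ and $\tilde w_j$ satisfies $cR_j\le\varphi\le C\delta_j$. The event $E_j$ has probability $\varphi/\pi$ and depends only on the direction of $x_\parallel$. Conditioning on it therefore preserves the law of $(|x_\parallel|,x_\perp)$. In particular, the conditional moments of $u\cdot x$ are bounded, and $\mathbb E[|x|^2\mid E_j]=d$.

Write $g_j^a$ for the last coordinate of $g_j$. Pointwise,
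$$
\begin{aligned}
|f-\tilde f|&\le\tfrac1m\textstyle\sum_k\big(\delta_k|w_k\cdot x|+L|(w_k-\tilde w_k)\cdot x|\big),\\
|s_j-\tilde s_j|&\le L\mathbf 1_{E_j}+\delta_j+L|f-\tilde f|,\\
|g_j^a-\tilde g_j^a|&\le|(w_j-\tilde w_j)\cdot x|+|w_j\cdot x||f-\tilde f|.
\end{aligned}\tag{3.2}
$$
The first line gives $\|f-\tilde f\|_{L^4}\le CD$. Hölder's inequality and $e_j\le C$ now give (3.1).

Conditionally on $E_j$, with probability at least $1/2$ we have $|f|+|\tilde f|\le C$ and $|x_\perp|^2\ge d/2$. The lower bound on $|\ell'|$ proves the last claim. ∎

The next lemma uses only that first-layer updates are multiples of the input.

**Lemma 3 (Area inequalities).** Let $w_+=w-\lambda x$ and $\tilde w_+=\tilde w-\tilde\lambda x$, for arbitrary scalars $\lambda,\tilde\lambda$. Let $R$ and $R_+$ be the areas before and after the update. Put $v=\lambda\tilde w-\tilde\lambda w$ and $p=|x_\parallel|^2/|x|^2$. Then
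$$
R_+^2\ge R^2-2R|x_\parallel||v|+|x_\perp|^2|v|^2, \tag{3.3}
$$
$$
R_+^2\ge(1-4p)R^2+\tfrac12|x_\perp|^2|v|^2, \tag{3.4}
$$
$$
R_+^2\ge(1-p)R^2,\qquad|w_+-\tilde w_+|^2\ge(1-p)|w-\tilde w|^2. \tag{3.5}
$$

*Proof.* We have $w_+\wedge\tilde w_+=(w\wedge\tilde w-x_\parallel\wedge v)-x_\perp\wedge v$, and the two terms are orthogonal. This gives (3.3). It also gives $R_+\ge|x_\perp||v|$, which implies (3.4) when $p>1/2$. When $p\le1/2$, use
$$
2R|x_\parallel||v|\le\tfrac12|x_\perp|^2|v|^2+2R^2p/(1-p).
$$
For (3.5), note that $R|x_\perp|=|w\wedge\tilde w\wedge x|=|w_+\wedge\tilde w_+\wedge x|\le R_+|x|$. Finally, the update preserves the component of $w-\tilde w$ orthogonal to $x$. ∎

**Lemma 4 (A cascade sustains itself).** Let $\kappa,\rho\in(0,1]$ and $b_t=\rho+\rho^2t$. Let $R_t\ge0$ be $\mathcal F_t$-measurable and $J_t\in\{0,1\}$ be $\mathcal F_{t+1}$-measurable. Let $q_t\ge0$ be any random variables, and let $\tau$ be a bounded stopping time. Suppose that $R_0^2\ge\kappa\rho^2$ and that, for $t<\tau$,
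$$
R_{t+1}^2\ge R_t^2+\kappa\rho^2J_t-q_t(R_t^2+b_t^2),\qquad\mathbb P(J_t=1\mid\mathcal F_t)\ge\kappa R_t .
$$
Then, with $c_0=\kappa^2/36$,
$$
\mathbb P\Big(\sum_{t<\tau}q_t\le c_0^2\ \text{ and }\ R_\tau<c_0b_\tau\Big)\le\frac12 .
$$

*Proof.* Put $S_t=\sum_{k<t}J_k$ and $\Lambda_t=\sum_{k<t}\mathbb P(J_k=1\mid\mathcal F_k)$. The process $\exp(\Lambda_t/2-S_t)$ is a nonnegative supermartingale. So, except with probability $1/e$, we have $\Lambda_t\le2S_t+2$ for all $t$.

Assume this bound and $\sum_{t<\tau}q_t\le c_0^2$. Suppose that $t\le\tau$ is the first time with $R_t<c_0b_t$. Then
$$
2S_t+2\ge\Lambda_t\ge\kappa c_0\sum_{k<t}b_k\ge\frac{\kappa c_0}3\Big(\frac{b_t^2}{\rho^2}-1\Big),
$$
so $\rho^2(1+S_t)\ge\kappa c_0b_t^2/9$. Iterating the recursion and using $\prod(1-q_k)\ge1/2$ gives
$$
R_t^2\ge\tfrac12\kappa\rho^2(1+S_t)-c_0^2b_t^2\ge\big(\kappa^2c_0/18-c_0^2\big)b_t^2=c_0^2b_t^2 .
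$$
This contradicts the choice of $t$. ∎

### 3.2 The exact stability rate of one-pass SGD

**Theorem 1 (Sharp rate for ReLU).** Fix $T>0$. There are $c,C>0$, depending only on $T$, such that the following holds for large $d$ and $n\ge Cd$. For every width, every label law and every replaced index $i$, one-pass SGD with $\eta=T/n$ satisfies
$$
c\Big(\frac{\sqrt d}n+\frac dn\cdot\frac{n-i}n\Big)\le\big(\mathbb ED_n^2\big)^{1/2}\le C\Big(\frac{\sqrt d}n+\frac dn\cdot\frac{n-i}n\Big).
$$
In particular, the stability is $\Theta(d/n)$, both for the worst index and on average over $i$.

*Proof.* The quantity in parentheses is comparable to $b_{n-i}$. Let $\mathcal F_t$ be the natural filtration, and let $\tau$ be the first time either run is outside $\mathcal K$.

Each step multiplies $|\theta_j|$ by at most $1+\eta|x|$. Hence $\mathbb E\max_{t\le n}D_t^4\le Ce^{CT\sqrt d}$ with an absolute constant $C$. Lemma 1 with large $A$, chi-square tails and Cauchy–Schwarz give
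$$
\mathbb P(\tau\le n)=o(1),\qquad\mathbb E\big[\max_tD_t^2\,\mathbf 1_{\tau\le n}\big]\le e^{-\sqrt d}=o(\rho^2).
$$
It therefore suffices to treat the runs stopped at $\tau$.

*Upper bound.* Let $U_t=\max_j\mathbb E\delta_{j,t\wedge\tau}^2$. The runs agree before step $i$, so $U_i\le C\rho^2$. For $t\ge i$, (3.1) gives
$$
U_{t+1}\le(1+C\eta)U_t+C\rho^2\sqrt{U_t}.
$$
Thus $\sqrt{U_{t+1}}\le(1+C\eta)\sqrt{U_t}+C\rho^2$, and
$$
U_{i+k}\le Cb_k^2. \tag{3.6}
$$

*Lower bound.* Fix $j$, and let $w$ be the common weight of this unit before step $i$. The event $w\cdot\tilde x_i\le0<w\cdot x_i$ has probability $1/4$. With probability at least $1/8$, it occurs together with $\tau\ge i$, $|f(x_i)|\le C$ and $\operatorname{dist}(x_i,\mathbb Rw)^2\ge d/2$. The unit then moves in the first run only, and $R_{j,i}^2\ge\kappa\rho^2$ for a constant $\kappa>0$.

While $i+k<\tau$, apply (3.3) to the step following time $i+k$. Let $J_k$ indicate the event in Lemma 2, on which $|x_\perp|^2|v|^2\ge\kappa\rho^2$. Put
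$$
q_k=2R_j|x_\parallel||v|\,b_k^{-2}\,\mathbf 1_{i+k<\tau}.
$$
Here $|v|\le\eta L(|s_j-\tilde s_j|+\delta_j)$ and $R_j\le L\delta_j$. Also, $|x_\parallel|$ is bounded by the sum of the moduli of two unit linear forms. So (3.1) and (3.6) give $\mathbb Eq_k\le C\eta$.

Let $k_*=\min\{n-i,\lfloor h/\eta\rfloor\}$ for a small constant $h$. Apply Lemma 4 conditionally on $\mathcal F_i$, and bound $\sum q_k$ by Markov's inequality. This gives
$$
\mathbb P\big(R_{j,i+k_*}\ge c_0b_{k_*},\ \tau>n\big)\ge\tfrac1{16}-Ch/c_0^2-o(1)\ge\tfrac1{32}.
$$
Since this holds for every $j$, we obtain $\mathbb ED^2_{(i+k_*)\wedge\tau}\ge cb_{n-i}^2$.

Finally, the second bound in (3.1) gives $\mathbb E[D_{t+1}^2\mid\mathcal F_t]\ge(1-C\eta)D_t^2$ for $i\le t<\tau$. The remaining steps therefore lose only a constant factor. ∎

**Takeaway (direct effect vs. cascade).** The term $\sqrt d/n$ is the direct effect of the replaced example. The second term comes from later flips and grows linearly in the remaining training time.

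### 3.3 Order-one instability at every depth

Consider now $f(x)=\Phi(\sigma(Wx);\vartheta)$. Here $W$ has rows $w_1,\dots,w_m$, initialized as before, and $\Phi$ is a fixed feedforward ReLU architecture of any depth, with biases allowed. Its initial parameter $\vartheta_0$ is fixed. All parameters are trained by backpropagation with increment $-\eta m\nabla\ell$. The increment of $w_j$ is again $-\eta s_jx$, now with $s_j=m\,\ell'\,\partial_j\Phi\,\sigma'(w_j\cdot x)$.

**Assumption 1 (One kink is visible at initialization).** There is $\zeta\in\mathbb R^m$ with $\zeta_1=0$ such that no hidden preactivation of $\Phi$ vanishes at $(\sigma(\zeta);\vartheta_0)$, and $\partial_1\Phi(\sigma(\zeta);\vartheta_0)\ne0$.

*Interpretation.* The initial network must respond to its first unit somewhere near that unit's boundary. This is automatic for (2.1). At any depth it holds, for example, when the weights and biases of $\Phi$ are positive. Nothing is assumed about later iterates.

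We use the classical high-dimensional scaling $\eta\asymp1/d$ [16].

**Theorem 2 (Failure of stability).** Fix the architecture and $\alpha,\gamma,T>0$, and let Assumption 1 hold. Let $n/d\to\alpha$, and run SGD with replacement with $\eta=\gamma/d$ for $N=\lfloor T/\eta\rfloor$ steps. There is $c>0$ such that, for all large $d$,
$$
\mathbb P\big(|w_{1,N}-\tilde w_{1,N}|\ge c\big)\ge c .
$$
For the model (2.1) with $\gamma\le\gamma_0(T,\alpha)$, the trained networks also satisfy, with probability at least $c$,
$$
\|f-\tilde f\|_{L^2}\ge c\qquad\text{and}\qquad\mathbb E_z\big|\ell(f(x),y)-\ell(\tilde f(x),y)\big|\ge c,
$$
where $z$ is a fresh test example.

The probability cannot tend to one, since index $i$ is never drawn with limiting probability $e^{-T/(\alpha\gamma)}$.

*Proof.* By continuity, there is $r_0>0$ such that
$$
w_1\cdot x>0,\quad|Wx-\zeta|\le r_0,\quad|\vartheta-\vartheta_0|\le r_0\quad\Longrightarrow\quad|s_1|\ge c. \tag{3.7}
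$$
We will choose a small $r\le r_0$ and then a small $h$. Put $t_1=\lfloor hd\rfloor\le\min\{N,n/2\}$.

Let $t_0$ be the first time index $i$ is drawn. The probability that $t_0\le t_1/2$ is bounded below. Condition on such a value of $t_0$, and on an initialization with $\|W_0W_0^\top-I\|\le r$. The latter condition has probability $1-o(1)$. Let $\tau$ be the first time either run is farther than $r$ from its initial parameters.

We use two filtrations. Let $\mathcal H_t$ contain all the data and the first $t$ indices. Let $\mathcal F_t$ contain the first $t$ indices and only the examples used so far. Given $\mathcal F_t$, unused examples retain their original law.

*Step 1: the runs initially stay nearby.* Before $\tau$, the $s_j$ are bounded and the gradient in $\vartheta$ is at most $C(1+|Wx|)$. Work on $\mathcal G$ with the filtration $\mathcal H_t$. Step $t_0$ has length $O(\rho)$. Every other increment has conditional mean $O(\eta)$ and conditional second moment $O(\eta^2d)$. Doob's inequality gives
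$$
\mathbb P(\tau\le t_1)\le Ch/r^2+o(1).
$$

*Step 2: the first jump.* The examples $z_i,\tilde z_i$ are independent of $\mathcal F_{t_0-1}$. On $\{\tau\ge t_0\}$, the event
$$
w_1\cdot\tilde x_i\le0<w_1\cdot x_i,\qquad|Wx_i-\zeta|\le r_0,\qquad\operatorname{dist}(x_i,\mathbb Rw_1)^2\ge d/2
$$
has conditional probability at least a constant $\kappa_0>0$, independent of small $r$ and $h$. By (3.7), it implies $R_{1,t_0}^2\ge\kappa\rho^2$.

*Step 3: later jumps.* Condition on $\mathcal F_t$, where $t_0\le t<\tau\wedge t_1$. The next index is unused with probability at least $1/2$. Its input then flips the first unit with probability $\varphi/\pi$, where the angle $\varphi$ satisfies $cR_1\le\varphi\le Cr$.

Condition on this flip. Let $e$ be a unit vector in the plane of $w_1,\tilde w_1$ that is orthogonal to $w_1$. Then $x_\parallel=\lambda e'$, where $e'$ is a unit vector within angle $\varphi$ of $e$, and $\lambda$ has density $\frac12|\lambda|e^{-\lambda^2/2}$. The vector $x^\circ=\lambda e+x_\perp$ satisfies $|x-x^\circ|\le\varphi|\lambda|$. Its law has density $\sqrt{\pi/2}\,|e\cdot x^\circ|$ with respect to the standard Gaussian on $w_1^\perp$.

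Under that Gaussian, the first coordinate of $Wx^\circ$ is zero and the others have covariance close to the identity. The event $|Wx^\circ-\zeta|\le r_0/2$ thus has Gaussian probability at least some $p_0>0$ independent of $r$. Removing the slab $|e\cdot x^\circ|\le p_0/2$ shows that its actual probability is at least $p_0^2/4$.

The conditional second moments of $W(x-x^\circ)$ and $(W-\tilde W)x$ are $O(r^2)$. Fix $r$ small. Then, with conditional probability at least $p_0^2/8$, both $Wx$ and $\tilde Wx$ are within $r_0$ of $\zeta$, and $|x_\perp|^2\ge d/2$.

Let $J_t$ indicate an unused index, a flip, and this last event. For a suitable $\kappa$, we have $\mathbb P(J_t=1\mid\mathcal F_t)\ge\kappa R_1$. By (3.7), $J_t=1$ implies $\frac12|x_\perp|^2|v|^2\ge\kappa\rho^2$.

*Step 4: reused examples cannot undo the growth.* For $t\ge t_0$, let $p_t$ be the ratio $p$ of Lemma 3 for the next step. If index $i$ is drawn again, set $p_t=1$, so that the resulting lower bounds are trivial. On $\mathcal G$, for every $t\ge t_0$,
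$$
\mathbb E[p_t\mid\mathcal H_t]\le4K/d+1/n\le C/d. \tag{3.8}
$$
Apply Lemma 4 in the filtration $\mathcal F_t$, using (3.4) and $q_t=4p_t$. Together with Steps 1 and 2 and (3.8), it gives
$$
\mathbb P\big(\mathcal G,\ \tau>t_1,\ R_{1,t_1}\ge c_0b_{t_1-t_0}\big)\ge\kappa_0/2-Ch(r^{-2}+c_0^{-2})-o(1).
$$
Fix $h$ so that this is at least $\kappa_0/4$. Since $b_{t_1-t_0}\ge\gamma^2h/3$, the area and the distance at time $t_1$ are bounded below on this event.

By (3.8), the product $\Pi=\prod_{t_1\le t<N}(1-p_t)\in[0,1]$ has conditional mean at least $(1-C/d)^N\ge2c$ given $\mathcal H_{t_1}$. So $\Pi\ge c$ with conditional probability at least $c$. The second inequality in (3.5) proves the first claim.

*Step 5: predictions.* For (2.1), let $v_1,\dots,v_{2m-1}$ be the first-layer vectors of both runs other than $w_1$. On the event of Step 4, every area $|w_1\wedge v_k|$ is bounded below at time $t_1$. Repeat the product argument with $p_t$ replaced by the maximum of the ratios for these pairs. This maximum still has conditional mean $O(1/d)$.

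By Lemma 1, applied conditionally on the data, both runs stay in $\mathcal K$ with probability $1-o(1)$. So, with probability at least $c$, both final parameters lie in $\mathcal K$ and all these final areas are at least $c$.

Put $u=w_1/|w_1|$. Choose unit vectors $u_k\perp v_k$ with $u_k\cdot u\ge c$, and set $u_{2m}=u$. Let $H$ be the Hermite polynomial characterized by $\mathbb E[FH]=\mathbb E[\partial_{u_1}\cdots\partial_{u_{2m}}F]$ for smooth test functions $F$. Then $\mathbb EH^2\le(2m)!$, and for a unit vector $v$,
$$
\mathbb E[\sigma(v\cdot x)H(x)]=\frac{\mathrm{He}_{2m-2}(0)}{\sqrt{2\pi}}\prod_{k=1}^{2m}(u_k\cdot v).
$$
The prefactor is nonzero, and $H$ is orthogonal to every neuron except the one with weight $w_1$. Hence $|\mathbb E[(f-\tilde f)H]|\ge c$, which gives $\|f-\tilde f\|_{L^2}\ge c$.

Both functions have bounded fourth moments. The Paley–Zygmund and Markov inequalities therefore give a set of test inputs of probability at least $c$ on which $|f-\tilde f|\ge c$ and $|f|,|\tilde f|\le C$. The lower bound on $|\ell'|$ proves the last claim. ∎

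**Remark 1 (Jacobians do not detect the instability).** Theorem 2 includes the single neuron $f=\sigma(w\cdot x)$. Off the activation boundary, its update map has Jacobian $I-\eta\ell''\mathbf 1_{w\cdot x>0}\,xx^\top$. On $\mathcal G$, this has norm at most one when $\gamma\le4$. Yet a perturbation of order $n^{-1/2}$ grows to order one. The Jacobian criterion of [6] thus cannot be carried across activation boundaries, even for random data.

### 3.4 A square root at every step of full-batch descent

Sampling noise is not needed for the cascade. Let $\mathcal A_j$ be the event that unit $j$ is initially active on $x_i$ or on $\tilde x_i$. Their union $\mathcal A$ has probability at least $3/4$.

**Theorem 3 (Exact exponents for gradient descent).** Fix $m,\alpha,T$, a step size $0<\eta\le\eta_0(T,\alpha)$, and an integer $1\le t\le T/\eta$. Let $n/d\to\alpha$. Suppose that the label depends only on independent noise and on the projection of $x$ onto a deterministic subspace $\mathcal V_*$ of bounded dimension. Then full-batch descent on (2.1) satisfies
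$$
D_t=O_P\big(n^{-2^{-t}}\big),\qquad\text{and}\qquad D_t\gtrsim n^{-2^{-t}}\ \text{ on }\mathcal A .
$$

We use Gaussian conditioning in the following form [17,18]. Let $X$ be a standard Gaussian matrix. Observe finitely many products $Xv$ and $X^\top u$, choosing each vector from earlier observations and independent information. Let $\mathcal V,\mathcal U$ be the spans of the chosen vectors. Then $M=X-P_{\mathcal U}^\perp XP_{\mathcal V}^\perp$ is determined by the observations. Conditionally on them, $X$ has the law of
$$
M+P_{\mathcal U}^\perp GP_{\mathcal V}^\perp, \tag{3.9}
$$
where $G$ is an independent standard Gaussian matrix.

*Proof.* Put $\varepsilon_t=n^{-2^{-t}}$, so that $\varepsilon_{t+1}=\sqrt{\varepsilon_t}$, and put $\Delta_j=\tilde w_j-w_j$. Let the rows of $X$ be the $n-1$ common inputs. Let $\mathbf s_{j,t}$ be the vector of the signals $s_j$ on these inputs, and let $s^*_{j,t}$ be the signal on $z_i$. Then
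$$
w_{j,t+1}=w_{j,t}-\frac\eta n\big(X^\top\mathbf s_{j,t}+s^*_{j,t}x_i\big), \tag{3.10}
$$
and likewise for the second run.

Let $\mathcal V_t$ be spanned by $\mathcal V_*$ and the first-layer vectors of both runs at times less than $t$. Let $\mathcal U_t$ be spanned by their signal vectors at those times. Let $\mathcal F_t$ contain the initialization, the label noise, $z_i,\tilde z_i$, and the actions of $X$ on $\mathcal V_t$ and of $X^\top$ on $\mathcal U_t$. Both parameters at time $t$ are $\mathcal F_t$-measurable.

We prove the following by induction, for every $j$:

- $(\mathrm A_t)$: $D_t=O_P(\varepsilon_t)$.
- $(\mathrm B_t)$: $\operatorname{dist}(w_{j,t},\mathcal V_t)\gtrsim1$.
- $(\mathrm C_t)$: if $t\ge1$, then $\min_{\lambda^2+\mu^2=1}\operatorname{dist}(\lambda w_{j,t}+\mu\Delta_{j,t}/\varepsilon_t,\mathcal V_t)\gtrsim1$ on $\mathcal A_j$.

These statements imply the theorem, and they hold at $t=0$. In the inductive step, we discard an $\mathcal F_t$-event of arbitrarily small probability. We may then assume that they hold with deterministic constants, that both parameters lie in $\mathcal K$, and that $\|M\|\le C\sqrt n$ in (3.9). We omit the indices $j,t$ where possible.

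*Step 1: the new preactivations.* Let the columns of $B$ be an orthonormal basis of $\mathcal V_{t+1}\cap\mathcal V_t^\perp$. There are at most $2m$ of them. Given $\mathcal F_t$,
$$
(Xv)_k=(Mv)_k+\xi_k\cdot B^\top v\qquad(v\in\mathcal V_{t+1}),
$$
where the $\xi_k$ are the rows of $P_{\mathcal U_t}^\perp GB$. Each $\xi_k$ has law $N(0,(1-\pi_k)I)$, where $\pi_k=(P_{\mathcal U_t})_{kk}$ and $\sum_k\pi_k\le2mt$.

By Markov's inequality, at least $n/2$ rows satisfy $|(Mv)_k|\le C$ for all the vectors $v=w_l,\tilde w_l,\Delta_l/\varepsilon_t$ with $l\le m$. Among these rows, let $\mathcal I$ consist of the $\lfloor n/(8mt+2)\rfloor$ with smallest $\pi_k$. Then $\sum_{k\in\mathcal I}\pi_k\le1/2$.

The columns of $(\xi_k)_{k\in\mathcal I}$ are independent. Each has covariance at most $I$, with determinant at least $1/2$. Their joint density is therefore at most $2^m$ times the standard Gaussian density. To prove that an event depending on these rows has probability $1-o(1)$, we may thus treat them as independent standard Gaussians.

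*Step 2: counting flips from above.* By $(\mathrm A_t)$ and $(\mathrm B_t)$, we can write $\tilde w=\lambda_0w+v$, where $\lambda_0=1+O(\varepsilon_t)$, $|v|\le C\varepsilon_t$ and $B^\top v\perp B^\top w$. For each $k$, the variables $(Xv)_k$ and $(Xw)_k$ are conditionally independent. A flip requires $\lambda_0|(Xw)_k|\le|(Xv)_k|$.

All but $4mt$ rows have $\pi_k\le1/2$, and on these rows $(Xw)_k$ has bounded density. The conditional expected number of flips is therefore at most
$$
4mt+C\sum_k\mathbb E\big[|(Xv)_k|\mid\mathcal F_t\big]\le Cn\varepsilon_t .
$$
By (3.2) on $\mathcal G$,
$$
|\tilde{\mathbf s}-\mathbf s|=O_P(\sqrt n\,\varepsilon_{t+1}). \tag{3.11}
$$
On $\mathcal G$, the common examples change the output-weight difference by $O(D_t)$. The replaced example contributes $O(n^{-1/2})$ to either layer. With (3.10), this proves $(\mathrm A_{t+1})$.

*Step 3: the signal has a new direction.* We claim that
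$$
\operatorname{dist}(\mathbf s,\mathcal U_t)\gtrsim\sqrt n. \tag{3.12}
$$
Under the independent law, each sign of $(Xw)_k$ has probability at least $c$ for $k\in\mathcal I$. Fix $u\in\mathcal U_t$ and $\kappa>0$. Call $k\in\mathcal I$ *mismatched* if either $(Xw)_k>0$ and $|u_k|<\kappa$, or $(Xw)_k<0$ and $|u_k|\ge\kappa$. With probability $1-o(1)$ there are at least $2c_1n$ mismatched rows, where $c_1>0$ is independent of $u$ and $\kappa$.

On $\mathcal G$ we have $\sum_kf(x_k)^2\le Cn$. We can therefore fix $\kappa$ so that all but $c_1n$ rows have $|a_j\ell'|\ge2\kappa$. It follows that $|\mathbf s-u|\ge\kappa\sqrt{c_1n}$.

Apply this to a $\frac12\kappa\sqrt{c_1n}$-net of the ball of radius $L\sqrt n$ in $\mathcal U_t$. The net has bounded size, and the ball contains the projection of $\mathbf s$. This proves (3.12).

*Step 4: flips give a second new direction.* Let $t\ge1$ and work on $\mathcal A_j$. Define
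$$
\mathcal J=\big\{k\in\mathcal I:\ -\varepsilon_t<(Xw)_k<0,\quad 1\le(X\Delta)_k/\varepsilon_t\le2,\quad|\xi_k|\le C'\big\}.
$$
By $(\mathrm A_t)$ and $(\mathrm C_t)$, the Gaussian pair $((Xw)_k,(X\Delta)_k/\varepsilon_t)$ has bounded mean, and its covariance is bounded above and below. The first two conditions bound the component of $\xi_k$ that determines this pair, and the remaining component is independent of it.

For large $C'$, each row of $\mathcal I$ thus belongs to $\mathcal J$ with probability at least $c\varepsilon_t$ under the independent law. Since $n\varepsilon_t\to\infty$, we get $|\mathcal J|\ge cn\varepsilon_t$ with probability $1-o(1)$.

On $\mathcal J$, the unit is active only in the second run, and all preactivations are bounded. So $\mathbf s_k=0$ and $|\tilde{\mathbf s}_k|\ge c$ there. Under the true law, $\mathbb P(k\in\mathcal J\mid\mathcal F_t)\le C\varepsilon_t$. The coordinate projection $P_{\mathcal J}$ therefore satisfies
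$$
\|P_{\mathcal J}P_{\mathcal U_t}\|^2\le\sum_{k\in\mathcal J}\pi_k=o_P(1).
$$

Let $\mathbf r=\lambda\mathbf s+\mu(\tilde{\mathbf s}-\mathbf s)/\varepsilon_{t+1}$ with $\lambda^2+\mu^2=1$. Outside an event of arbitrarily small probability, (3.11) and (3.12) hold with fixed constants. Restricting to $\mathcal J$ gives the first bound below, and (3.12) gives the second:
$$
|P_{\mathcal U_t}^\perp\mathbf r|\ge(c|\mu|-o_P(1))\sqrt n,\qquad|P_{\mathcal U_t}^\perp\mathbf r|\ge(c|\lambda|-C|\mu|)\sqrt n .
$$
Together they yield
$$
\min_{\lambda^2+\mu^2=1}|P_{\mathcal U_t}^\perp\mathbf r|\gtrsim\sqrt n\quad\text{on }\mathcal A_j. \tag{3.13}
$$

*Step 5: returning to the weights.* Now also observe $X$ on $\mathcal V_{t+1}$, which determines the signals. Let $Q$ project onto the orthogonal complement of $\mathcal V_{t+1}+X^\top\mathcal U_t+\operatorname{span}(x_i,\tilde x_i)$. This projection is determined by the observations and has rank $d-O(1)$.

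By (3.9), $QX^\top\mathbf r=QG^\top P_{\mathcal U_t}^\perp\mathbf r$ for a fresh Gaussian matrix $G$. Its norm is $(1+o_P(1))\sqrt d\,|P_{\mathcal U_t}^\perp\mathbf r|$, uniformly over the span of $\mathbf s$ and $\tilde{\mathbf s}$. By (3.10),
$$
Q\big(\lambda w_{t+1}+\mu\Delta_{t+1}/\varepsilon_{t+1}\big)=-\frac\eta nQX^\top\mathbf r .
$$
Thus (3.12) gives $(\mathrm B_{t+1})$, and (3.13) gives $(\mathrm C_{t+1})$ when $t\ge1$.

It remains to prove $(\mathrm C_1)$. Here $\Delta_1=\frac\eta n(s^*x_i-\tilde s^*\tilde x_i)$, and $\max\{|s^*|,|\tilde s^*|\}\gtrsim1$ on $\mathcal A_j$. The inputs $x_i,\tilde x_i$ are independent of $\mathcal V_1$, so $\operatorname{dist}(\Delta_1/\varepsilon_1,\mathcal V_1)\gtrsim1$ on $\mathcal A_j$. Also $Q\Delta_1=0$ and $|Qw_1|\gtrsim1$. Outside an event of arbitrarily small probability, the distance in $(\mathrm C_1)$ is therefore at least $\max\{c|\lambda|,\ c|\mu|-C|\lambda|\}$. This is bounded below on the unit circle. ∎

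**Takeaway (no uniform exponent).** For every $a>0$, a bound $D_t=O_P(n^{-a})$ fails as soon as $t>\log_2(1/a)$. Taking a smaller fixed step size does not prevent this.

### 3.5 Why smooth surrogates give the wrong rate

**Proposition 1 (Smooth activations are stable).** In (2.1), replace $\sigma$ by a fixed $C^2$ function $\psi$ with $|\psi(0)|\le1$, $|\psi'|\le1$ and $|\psi''|\le\beta$. Let $\eta N\le T$. For full-batch descent, and for either form of SGD with $\eta=O(1/n)$,
$$
D_N+\|f-\tilde f\|_{L^2}=O_P(\sqrt d/n).
$$

*Proof.* This is the argument of [2,3], with the dimension made explicit. For SGD, $P=1+|\theta_j|^2$ satisfies
$$
P_+/P\le1+C\eta(1+|u\cdot x|)+C\eta^2(1+|x|^2).
$$
The exponential moment bound in Lemma 1 then keeps every $|\theta_j|$ below a constant $L$ with probability $1-o(1)$. For full-batch descent, the same bound holds on $\mathcal G$. Stop the runs if it fails.

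In (3.2), replace $\mathbf 1_{E_j}$ by $\beta|(w_j-\tilde w_j)\cdot x|$, and each $|w_k\cdot x|$ by $1+|w_k\cdot x|$. This gives $\|f-\tilde f\|_{L^2}\le CD$ and
$$
|\mathbb E(g_j-\tilde g_j)|\le Ce_j,\qquad\mathbb E|g_j-\tilde g_j|^2\le Cd\,e_j^2 .
$$
On $\mathcal G$, these two bounds also hold for empirical averages. There the replaced example adds $C\sqrt d/n$ to the first and $Cd/n$ to the second.

For SGD we have $\eta^2d\le C\eta$. With $U_t$ as in Theorem 1, one pass gives $U_i\le Cd/n^2$ and $U_{t+1}\le(1+C\eta)U_t$ for $t\ge i$. Sampling with replacement gives, conditionally on data in $\mathcal G$,
$$
U_{t+1}\le(1+C\eta)U_t+C\eta d/n^2.
$$
Full-batch descent gives $\max_j\delta_{j,t+1}\le(1+C\eta)\max_j\delta_{j,t}+C\eta\sqrt d/n$. Each recursion yields the claim. ∎

### 3.6 A stability bound that survives boundary crossings

The empirical ReLU gradient is Lipschitz up to a small additive error. This suffices for stability when $n\gg d$.

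**Theorem 4 (Stability with unlimited data reuse).** Fix $T$. Let $n\ge d$ and $\eta N\le T$, and put $\epsilon=\frac dn\log^{3/2}\frac{en}d$. For the ReLU model (2.1), uniformly in the width and the label law:

(a) full-batch descent with $\eta\le\eta_0(T)$ satisfies $D_N=O_P(\epsilon)$;

(b) SGD with replacement and $\eta d\le\gamma_0(T)$ satisfies $D_N=O_P(\epsilon+\eta d)$.

*Proof.* Let $\mathbb P_n$ and $\mathbb E_n$ denote empirical averages. Consider the class of Boolean combinations of four halfspaces. The logarithm of its growth function at $2n$ points is $O(d\log(en/d))$. The relative Vapnik–Chervonenkis inequality [19, Theorem 5.1] gives, with probability at least $1-e^{-d}$,
$$
\mathbb P_n(A)\le2\mathbb P(A)+\nu\quad\text{for every }A\text{ in this class},\qquad\nu=C\frac dn\log\frac{en}d .
$$

Put $l=\sqrt{2\log(en/d)}$. For every unit vector $u$, at most $k_0=\min\{n,\lceil2\nu n\rceil\}$ inputs then have $|u\cdot x|>l$. Since $k_0\ge d$, (2.2) and a union bound show that, with probability $1-o(1)$, every matrix formed from $k_0$ inputs has norm at most $Cl\sqrt{k_0}$. By Cauchy–Schwarz, these inputs contribute at most $C\nu l$ to $\mathbb E_n|u\cdot x|$.

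For the other inputs, integrate the bound on $\mathbb P_n(E_j\cap\{|u\cdot x|>\lambda\})$ over $0\le\lambda\le l$. We obtain, simultaneously for all $\theta,\tilde\theta\in\mathcal K$ and all unit vectors $u$,
$$
\mathbb E_n\big[(1+|u\cdot x|)\mathbf 1_{E_j}\big]\le C(\delta_j+\epsilon).
$$
Together with (3.2) on $\mathcal G$, this gives
$$
|\mathbb E_n(g_j-\tilde g_j)|\le C(e_j+\epsilon),\qquad\mathbb E_n|g_j-\tilde g_j|^2\le Cd(e_j+\epsilon). \tag{3.14}
$$
The contributions $C\sqrt d/n$ and $Cd/n$ of the replaced example are absorbed in these bounds.

By Lemma 1, both runs stay in $\mathcal K$ with probability $1-o(1)$. For (a), (3.14) gives
$$
\max_j\delta_{j,t+1}\le(1+C\eta)\max_j\delta_{j,t}+C\eta\epsilon .
$$
For (b), condition on the data and stop the runs when either leaves $\mathcal K$. Then
$$
U_{t+1}\le U_t+C\eta(\sqrt{U_t}+\eta d)(\sqrt{U_t}+\epsilon)\le(1+C\eta)U_t+C\eta(\epsilon+\eta d)^2 .
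$$
Both claims follow by iteration. ∎

**Diagnostic message.** For a fresh example, the mean gradient difference is $O(e_j)$ for both ReLU and smooth activations. The second moments differ: they are bounded by $Cd\,e_j$ and $Cd\,e_j^2$, respectively. Theorem 1 shows that the lost power is real.

## 4. Implications

The obstruction in [6] affects the conclusions of stability theory as well as its proofs. In the two-layer setting of Theorem 2, one example changes the predictions of a ReLU network by order one with probability bounded below. With the same data, initialization and step size, it changes those of a softplus network of any fixed sharpness by $O_P(n^{-1/2})$. Arguments that require a retrained model to be close to the original therefore cannot be transferred to ReLU in this regime. The results also give a rigorous mechanism consistent with the observations in [10,11].

The lower bounds concern the distance between two coupled runs, which is the quantity controlled in [2,3]. They do not imply a large generalization gap, or a large change in the distribution of the output over random seeds.

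All results assume Gaussian inputs, the logistic loss and bounded training time. Two questions remain open here. For reused data with $n\gg d$, we have proved only the upper bound of Theorem 4. Theorem 3 treats a fixed number of steps; it suggests, but does not prove, order-one separation after about $\log_2\log n$ steps.

## 5. Conclusion

In high dimension, activation flips create further flips, and this cascade determines the stability of ReLU training. It changes the one-pass rate from $\sqrt d/n$ to exactly $d/n$. When $n\asymp d$, it destroys the stability of SGD at every depth and halves the stability exponent of two-layer full-batch descent at every step. When $n\gg d$, the estimate (3.14) replaces smoothness and restores stability across activation boundaries.
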